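# Dimension reduction for regression in fixed dimension: the oracle rate in almost linear time, for any bounded design and almost every link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the regression function of a bounded response on a bounded predictor in $\mathbb R^p$ is $r(\Lambda x)$, where $\Lambda$ is an unknown $d\times p$ matrix and the link $r$ has Hölder smoothness $s$. The dimension $p$ is fixed, and $s,d$ are known. For every $\varepsilon>0$, we construct an estimator computable in $O(n^{1+\varepsilon})$ operations. For each law of the predictor and almost every link, it attains the $d$-dimensional rate $n^{-2s/(2s+d)}$ uniformly in $\Lambda$, with no logarithmic loss. "Almost every" is meant in the sense of prevalence, and the exceptional set may depend on the law of the predictor. No density, linearity condition or coverage condition is needed, and the central mean subspace need not exist. We also show that the exceptional set cannot be removed for statistical query procedures when $p$ is large. As an application, we obtain a $k$-nearest neighbor estimate with rate $n^{-2/(2+d)}$, for $d\ge3$ and almost every Lipschitz link.

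## 1. Introduction

Sufficient dimension reduction for the mean (Cook and Li [4]) starts from the model
$$m(x):=\mathbb E[Y\mid X=x]=r(\Lambda x),\tag{1.1}$$
where $X\in\mathbb R^p$ and $\Lambda$ has $d$ rows. When $r$ has smoothness $s$, its purpose is to replace the rate $n^{-2s/(2s+p)}$ by the *oracle rate* $n^{-2s/(2s+d)}$, which is minimax when $\Lambda$ is known (Stone [23]).

Cadre and Dong [2] sought a tractable and distribution-free way of doing so. They proved that nearest neighbor regression on $\hat\Lambda X$ has the oracle rate, for $s=1$ and $d\ge3$, as soon as $\hat\Lambda$ is accurate enough. This part of their work holds for any bounded design. To produce $\hat\Lambda$, however, they use sliced inverse regression (SIR; Li [19]), and they must assume that the SIR matrix spans the central subspace.

Later efficient methods also restrict the design. Inverse and contour regression rely on linearity or symmetry conditions (Klock, Lanteri and Vigogna [17]; Liu and Liao [20]). Gradient methods require a regular design [6, 12, 25]. Recent work covers log-concave laws [7], and predictors filling a tube around a manifold [24]. Arbitrary bounded designs are allowed by the Isotron and its descendants [13, 15], but for a single index and a monotone link. In general one can search a net of all subspaces (see [10] and [11, Chapter 22] for $d=1$). The cost is then a power of $n$ whose exponent is proportional to $d(p-d)$.

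We show that this computational curse concerns only a null set of links. Fix any law of $X$ on the unit ball and any link, and add to the link an arbitrarily small random perturbation. Then one deterministic estimator, computable in time $O(n^{1+\varepsilon})$, has the oracle rate for all $\Lambda$, with a constant that does not depend on the law of $X$ (Theorem 2.1). Hence, for each design, the rate holds for almost every link (Corollary 2.2). To our knowledge, no earlier method reaches this rate on arbitrary designs, for a prevalent set of links, in time $n^c$ with $c$ free of $p$. Some exceptions are unavoidable, at least for statistical query procedures (Theorem 2.3).

We do not estimate $\Lambda$, which need not be identifiable. We learn a linear metric, by repeatedly contracting directions that $\Lambda$ almost annihilates. If the sample looks more than $d$-dimensional in the current metric, a short search finds many well-separated places where the local averages of $Y$ satisfy linear relations. A random link is very unlikely to produce these relations unless two of the places have almost the same index $\Lambda x$. We try every pair, and a determinant argument keeps the resulting search tree small.

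Several ingredients have antecedents. Differences between points with similar responses are the basis of contour regression [18]. Iterated changes of metric are used in structural adaptation [6, 12], and volume arguments in rescaling algorithms [8]. Random perturbation of the input is the principle of smoothed analysis [22]. It is applied to low-dimensional models in [3, 5], where the predictor is perturbed rather than the link.

As in [2], $p$ is fixed. Our constants grow very fast with $p$ and $1/\varepsilon$, and we make no claim about moderate sample sizes.

Section 2 defines the estimator and states the main results. Section 3 describes the reduction step, and Section 4 applies it to nearest neighbors. The last three sections contain the proofs.

## 2. Fast regression estimation

### 2.1. The estimator

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B_p$ for the closed unit ball of $\mathbb R^p$. Fix $s>0$, $1\le d\le p$ and $\varepsilon\in(0,1)$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal C^s$ be the Banach space of functions on $\mathbb B_d$ whose derivatives of order $\ell$ are $(s-\ell)$-Hölder, with its usual norm $\|\cdot\|_s$. Thus $\mathcal C^1$ is the space of Lipschitz functions. The polynomials of degree at most $\ell$ on $\mathbb R^p$ form a space of dimension $D=\binom{p+\ell}{p}$.

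**Basic assumption.** We have $|X|\le1$ and $|Y|\le1$, and (1.1) holds with $\|\Lambda\|\le1$ and $r\in\mathcal C^s$.

The law of $X$ is denoted by $\mu$. We observe $3n$ independent copies of $(X,Y)$, divided into three samples of size $n$. Running times count arithmetic operations and comparisons.

Constants $C$, and the meaning of "$n$ large", depend only on $p,d,s,\varepsilon$ and, where relevant, on a bound for $\|r\|_s$ and on the number $\delta$ of Section 2.2. The construction is for $n$ large; otherwise we take $\hat m=0$. Set
$$h=n^{-1/(2s+d)},\qquad \kappa=\ln n,\qquad a=\lceil 2p+2s\rceil,\qquad T=\lceil 3dp(a+1)/\varepsilon\rceil .$$
Let $R$ be the largest power of $2$ with $R^{T+a}\le1/h$, and put $h_t=R^{-t}$ and $\eta=R^{-a-1}$. Then $R$ grows like a positive power of $n$, and
$$h\le\eta h_{T-1}\le Ch .\tag{2.1}$$
Let $\mathcal N$ be the set of $d\times p$ matrices with entries in $\eta\mathbb Z\cap[-\kappa,\kappa]$. It has at most $(3\kappa)^{dp}n^{\varepsilon/3}$ elements.

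A *cube of side $w$* always means a member of the grid of half-open cubes with vertices in $w\mathbb Z^q$, in the relevant dimension $q$. Let $M$ be an invertible $p\times p$ matrix with $\|M\|\le1$. A *cell of level $t$* is the inverse image under $M$ of a cube of side $h_t$. For $1\le t\le T$, such a cell is *crowded* if it contains at least $\kappa^2h_t^{-2s}$ points of the first sample.

Let $S_t$ be the part of $\mathbb B_p$ covered by the crowded cells of level $t$, and let $S_0=\mathbb B_p$. Clearly $S_0\supset S_1\supset\dots\supset S_T$. For $B\in\mathcal N$, define a partition $\mathcal P(M,B)$ of $\mathbb B_p$ as follows.

- For $t<T$, split $S_t\setminus S_{t+1}$ according to the cells of level $t$.
- Split $S_T$ according to both the cell of level $T-1$ containing $x$ and the cube of side $h$ containing $BMx$.

Let $V$ be the space of functions that are polynomials of degree at most $\ell$ on each piece. We fit $V$ to the second sample by the variant of least squares due to Forster and Warmuth [9]. Given $x$, let $H$ be the orthogonal projector of $\mathbb R^{n+1}$ onto $\{(f(X_{n+1}),\dots,f(X_{2n}),f(x)):f\in V\}$. Then $\hat m_{M,B}(x)$ is the number
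$$(1-H_{n+1,n+1})\sum_{i=1}^nH_{n+1,i}\,Y_{n+i},\tag{2.2}$$
truncated to $[-1,1]$.

Section 3 constructs a short list $\mathcal M$ of matrices from the first sample. Our estimator $\hat m$ is the function $\hat m_{M,B}$, with $(M,B)\in\mathcal M\times\mathcal N$, that has the smallest squared error on the third sample.

### 2.2. Behavior of $\hat m$

Define
$$\mathcal R_n(r,\mu)=\sup\ \mathbb E\int(\hat m-m)^2\,d\mu .$$
The supremum runs over all $\Lambda$ and all laws of $(X,Y)$ that satisfy the basic assumption with link $r$ and design $\mu$. It is $0$ if there are none.

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-1,1]^d$ and to $0$ outside $[-2,2]^d$. With independent uniform signs $\xi_{j,k}$, put
$$\xi(u)=\sum_{j\ge1}j^{-2}2^{-js}\sum_{k\in\mathbb Z^d}\xi_{j,k}\,\phi(2^ju-k).\tag{2.3}$$
The $j$-th term takes finitely many values in $\mathcal C^s$, each of norm at most $Cj^{-2}$. Hence $\|\xi\|_s\le C$, and the law of $\xi$ has compact support in $\mathcal C^s$.

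**Theorem 2.1.** *For all data, $\hat m$ is computed in $Cn^{1+\varepsilon}$ operations and evaluated at a point in $C\ln n$ operations. Let $L,\delta>0$. There is a constant $C=C(p,d,s,\varepsilon,L,\delta)$ such that, for every law $\mu$ on $\mathbb B_p$, every $r_0$ with $\|r_0\|_s\le L$ and every $n\ge2$,*
$$\mathcal R_n(r_0+\delta\xi,\mu)\le Cn^{-2s/(2s+d)}$$
*outside a set of signs of probability at most $Cn^{-\ln n}$.*

The estimator does not use $L$, $\delta$ or $\xi$. The design may depend on $n$ and on $r_0$, but not on the signs.

Following Hunt, Sauer and Yorke [14], a Borel subset of $\mathcal C^s$ is *shy* if some compactly supported probability measure gives mass zero to all its translates. A property holds for *almost every* $r$ if it holds outside a shy set. In finite dimension, this notion agrees with the Lebesgue one.

**Corollary 2.2.** *Let $\mu$ be any law on $\mathbb B_p$. For almost every $r\in\mathcal C^s$,*
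$$\limsup_{n\to\infty}\ n^{2s/(2s+d)}\,\mathcal R_n(r,\mu)\le C(p,d,s,\varepsilon,\|r\|_s).$$

Singular designs are allowed, so these results also cover nonlinear reductions $r(\Lambda\Phi(x))$, for any known measurable map $\Phi$ into $\mathbb B_p$. For instance, the $d$ indices may be unknown polynomials of bounded degree.

We now show that exceptional links exist. A *statistical query procedure* [16] with budget $N$ chooses, adaptively and deterministically, at most $N$ functions $\varphi$ with values in $[-1,1]$. For each one it receives an *admissible answer*, that is, a number within $1/N$ of $\mathbb E\varphi(X,Y)$. It then returns a function $g_N$.

**Theorem 2.3.** *Let $p\ge2$. There are a law $\mu$ on $\mathbb B_p$ and a link $r\in\mathcal C^s$ with the following property. For every family of statistical query procedures indexed by $N$, even one that knows $\mu$ and $r$, there is a fixed law of $(X,Y)$ satisfying the basic assumption with this design and link such that, for suitable admissible answers,*
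$$\int(g_N-m)^2\,d\mu\ \ge\ N^{-33s/(p-1)}\qquad\text{for infinitely many }N.$$

For this link, a budget $N=n^c$ gives at best an exponent of order $cs/p$. Theorem 2.3 concerns a restricted model of computation; it is not a lower bound for all algorithms.

## 3. Dimension reduction methodology

### 3.1. Construction of $\mathcal M$

Only the first sample is used in this section. Put
$$A=42p/\varepsilon,\quad b=2+4/s,\quad \theta=\kappa^{-A},\quad \lambda=\kappa^{A+b},\quad G=\lceil\kappa^3\rceil,\quad \tau_t=\kappa^{s+1}h_t^s .$$
The *$M$-distance* between $x$ and $x'$ is $|M(x-x')|$, and we use the same terminology for other matrices.

For a crowded cell $Q$, its *representative* $x_Q$ is its sample point of smallest index. We write $\bar Y_Q$ and $\bar f_Q$ for the averages of $Y_i$ and $f(X_i)$ over the sample points in $Q$.

**Patterns.** Fix $M$, a level $1\le t\le T$ and $B\in\mathcal N$. A *block* is the set of points $x$ in a given cell of level $t-2$ for which $BMx$ lies in a given cube of side $\kappa h_t$.

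Treat the blocks one after another. In the current block, scan the representatives of the crowded cells of level $t$. Retain each one whose $M$-distance exceeds $\lambda h_t$ from all those retained in this scan or placed in earlier groups.

- As soon as $D+1$ are retained, their cells form a new *group*, and the scan restarts.
- If a scan ends with at most $D$ retained, discard these and go to the next block.

Stop when $G$ groups have been formed or the blocks are exhausted. The collection of groups is the *pattern* of $(M,t,B)$. It is *complete* if it has $G$ groups. It does not depend on the responses, and its representatives are pairwise at $M$-distance more than $\lambda h_t$. By construction:

**(P)** If the pattern is incomplete, each block has a set of at most $D$ points such that every representative in the block is within $M$-distance $\lambda h_t$ of this set or of a representative of the pattern.

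**Flatness.** A group has $D+1$ cells. Gaussian elimination therefore gives weights $\omega_Q$ on the group such that
$$\sum_Q|\omega_Q|=1,\qquad \sum_Q\omega_Q\bar P_Q=0\quad\text{for every polynomial $P$ of degree at most }\ell .$$
A pattern is *flat* if $|\sum_Q\omega_Q\bar Y_Q|\le\tau_t$ in each of its groups. When $s\le1$, the groups are pairs, and flatness says that the two local averages nearly agree.

**The tree.** The *contraction* of $M$ along distinct sample points $x,x'$ is
$$M'=\big(I-(1-\theta)ee^T\big)M,\qquad e=\frac{M(x-x')}{|M(x-x')|}.\tag{3.1}$$
We grow a tree of matrices from the root $I$. At a node $M$, look for $(t,B)$ whose pattern is complete and flat. If there is none, $M$ is a leaf. Otherwise take the first one, and let the children of $M$ be its contractions along all pairs of representatives of that pattern. The list $\mathcal M$ is the set of leaves. Every node is invertible and has norm at most $1$.

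### 3.2. Behavior of the reduction

The next result says that, at some leaf, the index is controlled by the metric and the design has $d$-dimensional covering numbers.

**Proposition 3.1.** *For $n$ large, the tree has at most $2n^{\varepsilon/3}$ nodes, and there is a Borel set $\mathcal A_n\subset\mathcal C^s\times\mathbb B_p^n$ with the following properties.*

*(a) For all $r_0\in\mathcal C^s$, $\delta>0$ and $x_1,\dots,x_n\in\mathbb B_p$,*
$$\mathbb P_\xi\big((r_0+\delta\xi,x_1,\dots,x_n)\in\mathcal A_n\big)\le Ce^{-\kappa^3/2}.$$

*(b) Under the basic assumption, let $\Psi_n(r)=\mathbb P((r,X_1,\dots,X_n)\in\mathcal A_n)$. With probability at least $1-1/n-\Psi_n(r)$, there are $M\in\mathcal M$ and $B\in\mathcal N$ such that:*

1. *$\|\Lambda M^{-1}\|\le\kappa$ and $\|\Lambda M^{-1}-B\|\le p\eta$;*
2. *for $0\le t\le T$ and $0<\rho\le h_t$, the set $S_t$ is covered by $C\rho^{-d}$ sets, each of $\Lambda$-diameter at most $\sqrt d\,\rho$ and $M$-diameter at most $h_{t-1}$;*
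3. *for $0\le t<T$, we have $\mu(S_t\setminus S_{t+1})\le C\kappa^2R^{-1}(h/h_t)^{2s}$.*

## 4. Application to the nearest neighbor method

Let $s=1$ and $d\ge3$, as in [2]. For $(M,B)\in\mathcal M\times\mathcal N$, form the $(d+p)\times p$ matrix
$$\hat\Lambda=\begin{pmatrix}BM\\ \eta M\end{pmatrix}.$$
Consider the $k$-nearest neighbor estimate based on the pairs $(\hat\Lambda X_i,Y_i)$ of the second sample, with $k=\lceil n^{2/(2+d)}\rceil$ and ties broken by indices. Select $(M,B)$ on the third sample as before. Direct computation takes $O(n^{2+\varepsilon})$ operations.

**Corollary 4.1.** *If $s=1$ and $d\ge3$, the risk bounds of Theorem 2.1 and Corollary 2.2 hold for this estimate. In particular, for every law $\mu$ on $\mathbb B_p$ and almost every Lipschitz link, its risk under the basic assumption is $O(n^{-2/(2+d)})$, uniformly in $\Lambda$.*

This is the rate of Corollary 4.1 in [2]. The assumptions made there on the span of the SIR matrix, on its eigenvalues and on the inverse regression function are replaced by the exclusion of a shy set of links.

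## 5. Proof of Proposition 3.1

### 5.1. Preliminaries

Throughout, $n$ is large. Note that $h_t\ge h\ge1/n$ and $h_t^s\ge n^{-1/2}$ for $t\le T$.

Let $M'$ be given by (3.1), and let $F$ be any matrix with $p$ columns. Then $FM'^{-1}=FM^{-1}(I-ee^T)+\theta^{-1}FM^{-1}ee^T$. Multiplying by the transpose gives
$$\|FM'^{-1}\|^2\le\|FM^{-1}\|^2+\frac{|F(x-x')|^2}{\theta^2\,|M(x-x')|^2}.\tag{5.1}$$
For a contraction in the tree that comes from a pattern of level $t$,
$$\theta\,|M(x-x')|>\theta\lambda h_t=\kappa^bh_t.\tag{5.2}$$

**Lemma 5.1.** *The tree has depth at most $\kappa-1$ and at most $2n^{\varepsilon/3}$ nodes.*

*Proof.* Let $M$ have depth $J\le\kappa$. By (5.1) with $F=I$ and (5.2), we have $\|M^{-1}\|^2\le1+Jn^2\le n^4$. Hence
$$\theta^J=\det M\ge\|M^{-1}\|^{-p}\ge n^{-2p},$$
that is, $J\le J_0:=2p\kappa/(A\ln\kappa)$. Since $J_0+1\le\kappa$, no node has depth $\lfloor J_0\rfloor+1$.

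A node has at most $(G(D+1))^2\le\kappa^7$ children. The tree therefore has at most $2\kappa^{7J_0}=2n^{14p/A}=2n^{\varepsilon/3}$ nodes. ∎

Let $\mathfrak M$ be the set of all matrices obtained from $I$ by at most $\kappa$ contractions along arbitrary pairs of distinct sample points. It contains every node of the tree, it does not depend on the responses, and it has at most $e^{C\kappa^2}$ elements. Let $\mathcal L$ be a net of $\{\Lambda:\|\Lambda\|\le1\}$ of mesh $n^{-1/\min(s,1)}$, with at most $n^C$ elements.

We put $(r,X_1,\dots,X_n)$ in $\mathcal A_n$ if there are $M\in\mathfrak M$, $1\le t\le T$, $B\in\mathcal N$ and $\Lambda'\in\mathcal L$ such that the pattern of $(M,t,B)$ is complete and:

- **(i)** $|\Lambda'(X_i-x_Q)|\le2p\kappa h_t$ for each cell $Q$ of the pattern and each $X_i\in Q$;
- **(ii)** $|\Lambda'(x_Q-x_{Q'})|\ge\kappa^bh_t/2$ for distinct cells $Q,Q'$ of the pattern;
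- **(iii)** $\big|\sum_Q\omega_Q\overline{(r\circ\Lambda')}_Q\big|\le3\tau_t$ in each group.

**Lemma 5.2.** *The set $\mathcal A_n$ satisfies part (a) of Proposition 3.1.*

*Proof.* Fix the sample points, and a quadruple $(M,t,B,\Lambda')$ whose pattern is complete and satisfies (i) and (ii). None of this involves the signs.

Choose the integer $j$ with $\kappa^{b-1}h_t\le2^{-j}<2\kappa^{b-1}h_t$. Then $1\le j\le2\kappa$. Since $(b-1)s=s+4$, the coefficient $\alpha=\delta j^{-2}2^{-js}$ satisfies
$$\alpha\ge\delta\kappa\tau_t/4>3(D+1)\tau_t .$$
In the $g$-th group, pick a cell $Q_g$ with $|\omega_{Q_g}|\ge1/(D+1)$. Let $k_g\in\mathbb Z^d$ be a lattice point nearest to $2^j\Lambda'x_{Q_g}$.

By (i), $|2^j\Lambda'(X_i-x_Q)|\le2p\kappa^{2-b}\le1/2$ for $X_i\in Q$. Thus $\phi(2^j\Lambda'X_i-k_g)=1$ for all $X_i\in Q_g$. If $X_i$ lies in any other cell of the pattern, (ii) gives
$$|2^j\Lambda'X_i-k_g|\ge\kappa/4-1/2-\sqrt d/2>2\sqrt d,$$
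so $\phi(2^j\Lambda'X_i-k_g)=0$. In particular, the $k_g$ are distinct.

Condition on all signs except $\xi_{j,k_1},\dots,\xi_{j,k_G}$. For $r=r_0+\delta\xi$, the sum in (iii) for the $g$-th group is a constant plus $\alpha\,\omega_{Q_g}\xi_{j,k_g}$. Its two possible values differ by more than $6\tau_t$, so at most one lies in $[-3\tau_t,3\tau_t]$. By independence, (iii) has probability at most $2^{-G}$.

There are at most $e^{C\kappa^2}$ quadruples, and $e^{C\kappa^2}2^{-G}\le e^{-\kappa^3/2}$ for $n$ large. The values of $n$ that are too small in terms of $\delta$ are absorbed in the constant. ∎

Every cell, whatever $M$ is, is an intersection of $2p$ half-spaces. These intersections have at most $n^C$ traces on $2n$ points. Let $\mathcal E$ be the event that every such intersection $Q$, containing $n_Q$ points of the first sample, satisfies
$$|\bar Y_Q-\bar m_Q|\le\kappa/\sqrt{n_Q}\quad(\text{if }n_Q\ge1),\qquad n\mu(Q)\le2n_Q+\kappa^2.\tag{5.3}$$
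For the first bound, use Hoeffding's inequality given the $X_i$. For the second, use the Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1]:
$$\mathbb P\Big(\sup_Q\frac{\mu(Q)-n_Q/n}{\sqrt{\mu(Q)}}>y\Big)\le4n^Ce^{-ny^2/4},$$
with $y=\kappa/\sqrt n$. Together they give $\mathbb P(\mathcal E^c)\le1/n$. On $\mathcal E$, every crowded cell of level $t$ satisfies $|\bar Y_Q-\bar m_Q|\le h_t^s$.

For the rest of this section, assume that $\mathcal E$ holds and that $(r,X_1,\dots,X_n)\notin\mathcal A_n$.

**Lemma 5.3.** *Some leaf $M$ satisfies $\|\Lambda M^{-1}\|\le\kappa$.*

*Proof.* We follow a path along which $\|\Lambda M^{-1}\|^2\le1+\operatorname{depth}(M)$. This holds at the root, and by Lemma 5.1 it implies $\|\Lambda M^{-1}\|\le\kappa$.

Suppose it holds at a node $M$ that is not a leaf. Consider the complete flat pattern used at $M$, of level $t$, and let $\Lambda'\in\mathcal L$ be nearest to $\Lambda$.

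For $X_i\in Q$, we have $|\Lambda'(X_i-x_Q)|\le\sqrt p\,\kappa h_t+2/n$, so (i) holds. Also $|r\circ\Lambda'-m|\le C/n$ on $\mathbb B_p$. By flatness and (5.3), each sum in (iii) is at most $\tau_t+h_t^s+C/n\le3\tau_t$ in absolute value, so (iii) holds.

Hence (ii) fails. Two representatives $x,x'$ of the pattern therefore satisfy
$$|\Lambda(x-x')|\le\kappa^bh_t/2+2/n\le\kappa^bh_t .$$
By (5.1) with $F=\Lambda$ and (5.2), the corresponding child satisfies $\|\Lambda M'^{-1}\|^2\le\|\Lambda M^{-1}\|^2+1$. The tree is finite, so the path ends at a leaf. ∎

Fix this leaf. Rounding the entries of $\Lambda M^{-1}$ toward zero gives $B\in\mathcal N$ with $\|\Lambda M^{-1}-B\|\le p\eta$. This proves assertion 1, and shows that
$$|\Lambda z-BMz|\le p\eta\,|Mz|,\qquad z\in\mathbb R^p.\tag{5.4}$$
If $z$ is the difference of two points in one cell of level $t-2$, the right side is at most $C\eta R^2h_t\le Ch_t$. So the blocks of $(M,t,B)$ have two properties:

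- **(B1)** A block has $\Lambda$-diameter at most $C\kappa h_t$.
- **(B2)** A subset of a cell of level $t-2$ with $\Lambda$-diameter $O(\kappa h_t)$ meets $O(1)$ blocks.

**Lemma 5.4.** *For every $1\le t\le T$, the pattern of $(M,t,B)$ is incomplete.*

*Proof.* Consider a group of this pattern. By (B1) and Lemma 5.3, the sample points of its cells form a set of $\Lambda$-diameter at most $C\kappa h_t$. Taylor's formula for $r$ gives a polynomial $P$ of degree at most $\ell$ with $|m-P|\le C(\kappa h_t)^s$ on this set. The weights annihilate $P$, so
$$\Big|\sum_Q\omega_Q\bar Y_Q\Big|\le C\kappa^sh_t^s+h_t^s\le\tau_t .$$
The pattern is therefore flat. Since $M$ is a leaf, it cannot be complete. ∎

### 5.2. End of the proof

*Assertion 2.* Fix $t$ and $\rho\le h_t$. At most $C\rho^{-d}$ cubes $W$ of side $\rho$ meet $\mathbb B_d$. For such a cube and $0\le i\le t$, let $N_i(W)$ be the least number of sets of $M$-diameter at most $h_{i-1}$ that cover $S_i\cap\Lambda^{-1}(W)$. Since $h_{-1}=R\ge2$, we have $N_0(W)\le1$.

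Let $i\ge1$, and let $E\subset\Lambda^{-1}(W)$ be one set of an optimal cover at step $i-1$. It meets at most $3^p$ cells of level $i-2$. Consider the crowded cells of level $i$ that meet $E$. Their representatives lie in these $3^p$ cells, and their images under $\Lambda$ are within $\sqrt p\,\kappa h_i$ of $W$. By (B2), they lie in at most $C$ blocks of $(M,i,B)$.

By Lemma 5.4 and (P), each point of $E\cap S_i$ is thus within $M$-distance $(\lambda+\sqrt p)h_i\le2\lambda h_i$ of one of the following:

- one of at most $CD$ points that depend on $E$;
- a representative $z$ of the pattern of $(M,i,B)$.

In the second case, $\Lambda z$ is within $2\kappa\lambda h_i$ of $W$. Let $e_i(W)$ be the number of representatives of the pattern with this property. Since $4\lambda h_i\le h_{i-1}$, we obtain
$$N_i(W)\le CN_{i-1}(W)+e_i(W).$$
The pattern has fewer than $G(D+1)$ representatives, and $\rho\le h_i\le1/R$. Hence
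$$\sum_We_i(W)\le G(D+1)\,(C\kappa\lambda h_i/\rho)^d\le\rho^{-d},$$
because $R$ eventually exceeds every fixed power of $\kappa$. Sum the recursion over $W$ and iterate it. There are at most $T$ steps and $T$ does not depend on $n$, so $\sum_WN_t(W)\le C\rho^{-d}$. This proves assertion 2.

*Assertion 3.* Apply assertion 2 with $\rho=h_t$. It shows that $S_t$ meets at most $CR^{2p}h_t^{-d}$ cells of level $t+1$. The set $S_t\setminus S_{t+1}$ is covered by those that are not crowded. By (5.3), each of these has mass at most $3\kappa^2R^{2s}h_t^{-2s}/n$.

For $t\le T-1$, (2.1) gives $h_t^{-d}\le R^{-a-1}h^{-d}$. Since $h^{-d}/n=h^{2s}$ and $a\ge2p+2s$,
$$\mu(S_t\setminus S_{t+1})\le C\kappa^2R^{2p+2s-a-1}(h/h_t)^{2s}\le C\kappa^2R^{-1}(h/h_t)^{2s}.$$
This completes the proof of Proposition 3.1. ∎

## 6. Proofs of Theorem 2.1 and its corollaries

### 6.1. Preliminaries

The following bound is essentially that of [9]. We include the short proof.

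**Lemma 6.1.** *Conditionally on the first sample,*
$$\mathbb E\int(\hat m_{M,B}-m)^2d\mu\le\inf_{f\in V}\int(f-m)^2d\mu+\frac{4\dim V}{n+1}.$$

*Proof.* Add an independent copy of $(X,Y)$ to the second sample. Let $y\in[-1,1]^{n+1}$ be the vector of responses, and put $v=y-Hy$ and $w_i=H_{ii}\in[0,1]$.

When the $i$-th point is the query, formula (2.2) predicts $\tilde y_i=(1-w_i)((Hy)_i-w_iy_i)$. Hence
$$y_i-\tilde y_i=(1-w_i)v_i+w_i(2-w_i)y_i .$$
By convexity, $(y_i-\tilde y_i)^2\le v_i^2+4w_i$.

Now $\sum_iw_i\le\dim V$, and $\sum_iv_i^2$ is at most the residual sum of squares of any fixed $f\in V$. Take expectations, use exchangeability, and subtract $\mathbb E(Y-m(X))^2$. Truncation can only reduce the error. ∎

We also use the hold-out inequality [11, Theorem 7.1]. Suppose that $|Y|\le1$, and that $\hat m$ minimizes the squared error on $n$ fresh observations among $K$ functions $f_k$ bounded by $1$. Then
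$$\mathbb E\int(\hat m-m)^2d\mu\le2\min_k\int(f_k-m)^2d\mu+\frac{C(1+\ln K)}n .\tag{6.1}$$

### 6.2. Proof of Theorem 2.1 and Corollary 2.2

*Running time.* For given $(M,t,B)$, the occupied cells and blocks are found by sorting. The pattern is then built and tested in $O(nG^2)$ operations.

To compute (2.2), it suffices to store a $D\times D$ Gram matrix and a vector of length $D$ for each occupied piece. A query then costs $O(\ln n)$ operations. By Lemma 5.1 and the bound on the size of $\mathcal N$, the total cost is at most $C\kappa^Cn^{1+2\varepsilon/3}\le Cn^{1+\varepsilon}$.

*Risk.* Work on the event of Proposition 3.1(b), with the pair $(M,B)$ that it provides. We first count the pieces of $\mathcal P(M,B)$.

For $t<T$, assertion 2 with $\rho=h_t$ shows that $S_t$ meets at most $CR^ph_t^{-d}\le Ch^{-d}$ cells of level $t$. For $S_T$, apply assertion 2 with $\rho=h$. Each covering set meets at most $3^p$ cells of level $T-1$. By (5.4) and (2.1), its image under $BM$ has diameter at most $Ch$. So it meets at most $C$ pieces, and altogether $\dim V\le Ch^{-d}$.

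By (5.4) and (2.1) again, each piece in $S_T$ has $\Lambda$-diameter at most $Ch$. By assertion 1, each piece in $S_t\setminus S_{t+1}$ has $\Lambda$-diameter at most $C\kappa h_t$. Taylor's formula and assertion 3 give
$$\inf_{f\in V}\int(f-m)^2d\mu\le Ch^{2s}+C\sum_{t<T}(\kappa h_t)^{2s}\,\kappa^2R^{-1}(h/h_t)^{2s}\le Ch^{2s}.$$
By Lemma 6.1, the conditional risk of $\hat m_{M,B}$ is at most $Ch^{2s}$. Off the event, every candidate has error at most $4$. Thus (6.1) yields, for every $r$ and $\mu$,
$$\mathcal R_n(r,\mu)\le Ch^{2s}+8\Psi_n(r).\tag{6.2}$$
Here $C$ depends on $r$ only through a bound for $\|r\|_s$. The quantity $\Psi_n(r)$ depends on $\mu$, but not on $\Lambda$ or on the law of the noise.

By Proposition 3.1(a), Fubini's theorem and Markov's inequality,
$$\mathbb P_\xi\big(\Psi_n(r_0+\delta\xi)>1/n\big)\le Cne^{-\kappa^3/2}\le Cn^{-\ln n}.\tag{6.3}$$
Since $\|r_0+\delta\xi\|_s\le L+C\delta$, Theorem 2.1 follows.

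Finally, let $\mathcal Z$ be the Borel set of links $r$ with $\Psi_n(r)>1/n$ for infinitely many $n$. By (6.3) and the Borel–Cantelli lemma, $\mathbb P_\xi(r_0+\xi\in\mathcal Z)=0$ for every $r_0$. So $\mathcal Z$ is shy, and (6.2) gives Corollary 2.2 outside $\mathcal Z$. ∎

### 6.3. Proof of Corollary 4.1

It suffices to show that, on the event of Proposition 3.1(b), the pair $(M,B)$ gives conditional risk at most $Ch^2$. The rest of Section 6.2 then applies unchanged.

By (5.4),
$$|\Lambda z|\le C|\hat\Lambda z|,\qquad|\hat\Lambda z|\le|\Lambda z|+C\eta|Mz|.\tag{6.4}$$
So $m$ is Lipschitz for the $\hat\Lambda$-distance. Let $n'=\lfloor n/k\rfloor$, which is of order $h^{-d}$. Let $\zeta$ be the $\hat\Lambda$-distance from $X$ to the nearest of $n'$ independent copies. Splitting the sample into $k$ parts, as in [11, Theorem 6.2] and [2, Section 6], bounds the risk by $1/k+C\,\mathbb E\zeta^2$.

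Let $\eta h_{T-1}\le\rho\le1$, and let $t\ge0$ be the least integer with $\eta h_{t-1}\le\rho$. Then $t\le T$. Also $\rho\le h_t$: this is clear for $t=0$, and otherwise $\rho<\eta h_{t-2}\le h_t$.

By assertion 2 and (6.4), $S_t$ is covered by $C\rho^{-d}$ sets of $\hat\Lambda$-diameter at most $C\rho$. By assertion 3, $\mu(\mathbb B_p\setminus S_t)\le C\kappa^2R^{-1}h^2\rho^{-2}$. Since $y(1-y)^{n'}\le1/n'$ on $[0,1]$,
$$\mathbb P(\zeta>C\rho)\le C\rho^{-d}/n'+C\kappa^2R^{-1}h^2\rho^{-2}.$$
Integrate against $\rho\,d\rho$, using $\zeta\le C$, $d\ge3$ and (2.1). This gives
$$\mathbb E\zeta^2\le Ch^2+Ch^{2-d}/n'+C\kappa^3R^{-1}h^2\le Ch^2 .$$
As $1/k\le h^2$, the proof is complete. ∎

## 7. Proof of Theorem 2.3

The Fourier argument below is classical for statistical queries [16], and periodic links are known to be hard in high dimension [21]. Here we place such problems at infinitely many scales inside one distribution. It suffices to treat $d=1$, since the link may ignore its other arguments.

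*The design and the index.* Let $q_1\ge16p$ be a power of $2$, let $q_{j+1}=q_j^4$, and put $Z_j=\{0,\dots,q_j-1\}^{p-1}$. Under $\mu$, with probability $2^{-j}$ for each $j\ge1$,
$$X=(2^{-j},\,z/q_j^2),\qquad z\text{ uniform on }Z_j .$$
We call this the $j$-th component. For a sequence $\sigma_j\in Z_j$, let
$$\Lambda=\Big(\tfrac12,\ \sum_i\sigma_i/q_i^2\Big).$$
Both $|X|$ and $\|\Lambda\|$ are at most $1$. On the $j$-th component,
$$q_j^4(\Lambda X-2^{-j-1})=\sum_i\langle z,\sigma_i\rangle\,q_j^2/q_i^2\ \in[0,q_j^3].\tag{7.1}$$
The terms with $i<j$ are integer multiples of $q_j$. The terms with $i>j$ sum to at most $2p/q_j\le1/4$.

*The link.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Set
$$r(u)=\sum_{j\ge1}q_j^{-4s}\sum_{k=0}^{q_j^3}\cos(2\pi k/q_j)\,\psi\big(q_j^4(u-2^{-j-1})-k\big).$$
The summands have disjoint supports and uniformly bounded norms in $\mathcal C^s$. Their derivatives up to order $\ell$ tend uniformly to zero as $j\to\infty$. Hence $r\in\mathcal C^s$ and $|r|\le1$.

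Let $Y\in\{-1,1\}$ have conditional mean $m(X)=r(\Lambda X)$. By (7.1), on the $j$-th component,
$$m(X)=q_j^{-4s}\,c_{\sigma_j}(z),\qquad c_\sigma(z):=\cos(2\pi\langle z,\sigma\rangle/q_j).$$
So $\sigma_j$ affects the law of $(X,Y)$ on the $j$-th component only.

*The queries.* Draw the $\sigma_j$ independently and uniformly. Fix $j$, condition on all $\sigma_i$ with $i\ne j$, and let $N=N_j=\lfloor q_j^{(p-1)/4}\rfloor$.

Run the procedure with budget $N$, answering each query by its expectation under the law in which $m$ is replaced by $0$ on the $j$-th component. The queries and the output $g_N$ then do not depend on $\sigma_j$.

For a query $\varphi$, let $\varphi_0(z)=(\varphi(x,1)-\varphi(x,-1))/2$, where $x=(2^{-j},z/q_j^2)$. The error of our answer is at most the modulus of the Fourier coefficient of $\varphi_0$ at $\sigma_j$, on the group $(\mathbb Z/q_j\mathbb Z)^{p-1}$. Since $|\varphi_0|\le1$, Parseval's identity shows that this exceeds $1/N$ for at most $N^2$ values of $\sigma_j$. Thus all answers are admissible, except for at most $N^3$ values of $\sigma_j$.

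If $\sigma\not\equiv\pm\sigma'\pmod{q_j}$, the functions $c_\sigma$ and $c_{\sigma'}$ are orthogonal under the uniform law on $Z_j$, and each has squared norm at least $1/2$. Their distance is therefore at least $1$. So, on the $j$-th component, $g_N$ is at distance less than $q_j^{-4s}/2$ from $q_j^{-4s}c_\sigma$ for at most two values of $\sigma$.

Consequently, with probability at least $1-(N_j^3+2)/q_j^{p-1}$, the answers are admissible and
$$\int(g_{N_j}-m)^2d\mu\ge2^{-j-2}q_j^{-8s}.$$
The failure probabilities are summable. By the Borel–Cantelli lemma, some fixed sequence $(\sigma_j)$ has this property for all large $j$. Since $q_j$ grows doubly exponentially, the right side is at least $N_j^{-33s/(p-1)}$ for all large $j$. ∎
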